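# A Dimension-Free Cost of Delay: Policy Optimization for Tabular and Linear Adversarial MDP with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Optimization (PO) is valued because it carries over from tables to function approximation. Under delayed bandit feedback, its known guarantees deteriorate in this passage: the delay term either grows with the feature dimension or loses its square-root rate. We show that neither loss is necessary. Consider adversarial linear MDPs with unknown transitions, dimension $n$, horizon $H$, $A$ actions, $K$ episodes and total delay $D$. We give a polynomial-time PO algorithm whose regret, with probability $1-\delta$, is

$$\tilde O\big(H^2\sqrt{nK}\big)+O\big(H^{3/2}\sqrt{D\log(A/\delta)}\big).$$

It needs no simulator and no prior knowledge of the delays, and the bound has no additive terms. For constant $\delta$, the delay term is optimal up to a universal constant among terms that do not depend on the size of the model. The result strengthens both parts of the tabular theorem of Lancewicki, Rosenberg and Sotnikov (2023) and extends them to linear MDPs. With a simulator, the same bound holds for linear $Q$-functions.

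## 1 Introduction

In many applications of Reinforcement Learning, the cost of a decision becomes known long after the decision is made. The same applications usually have too many states to enumerate, which makes Policy Optimization (PO) with function approximation the natural method. We ask whether the price of waiting for feedback must grow with the complexity of the model.

Lancewicki et al. (2023) gave a negative answer for tabular MDPs with $S$ states. Their Delay-Adapted PO (DAPO) has regret $\tilde O(H^2\sqrt{SAK}+H^3\sqrt{K+D})$ with known transitions and $\tilde O(H^3S\sqrt{AK}+H^3\sqrt D)$ with unknown transitions. The second bound omits an additive $H^4S^2A\,d_{\max}+H^4S^3A$, where $d_{\max}$ is the largest delay. For linear $Q$-functions they obtained the rate $K^{3/4}+D^{3/4}$ using a simulator. They asked for better rates, for the removal of the simulator, and for the removal of $d_{\max}$.

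Kulkarni et al. (2026) recently obtained $\sqrt K+\sqrt D$ rates in linear MDPs without a simulator. Their delay term, however, is $H^3n^{3/2}\sqrt D$.

**Our Contributions.** We introduce Anchor-and-Tilt Policy Optimization (ATPO). The table compares it with earlier bounds for delayed bandit feedback and unknown transitions. Logarithms are omitted, and $S$ counts states per step.

| Setting | Reference | Regret |
|---|---|---|
| Tabular | Lancewicki et al. (2023) | $H^3S\sqrt{AK}+H^3\sqrt D$, plus a term linear in $d_{\max}$ |
| | Zierahn et al. (2025), not PO | $H^2S\sqrt{AK}+H\sqrt D$, plus a term linear in $d_{\max}$ |
| | Kulkarni et al. (2026) | $H^3\sqrt{SAK}+H^3\sqrt D$, plus an additive term |
| | **Theorem 3.1** | $H^2\sqrt{SAK}+H^{3/2}\sqrt D$ |
| Linear MDP | Kulkarni et al. (2026) | $H^4n^3\sqrt K+H^3n^{3/2}\sqrt D$ |
| | **Theorem 3.1** | $H^2\sqrt{nK}+H^{3/2}\sqrt D$ |
| Linear-$Q$, simulator | Lancewicki et al. (2023) | $H^3n^{5/4}K^{3/4}+H^2D^{3/4}$ |
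| | **Theorem 4.1** | $H^2\sqrt{nK}+H^{3/2}\sqrt D$ |

Our delay term does not involve $n$, $S$ or $K$, even inside a logarithm. Proposition 3.2 shows that it is the best possible term of this kind.

The main idea is to let two learners cancel each other's errors. A slow learner updates an *anchor* policy once per long epoch, and pays a large second-order term for doing so. A fast learner *tilts* the anchor within the epoch and earns that term back. The fast learner's gain is a bilinear form in advantage functions, so delay affects it only through inner products bounded by $H^2$.

The result has two limitations.

1. Both terms are a factor $\sqrt H$ above the tabular lower bound $\Omega(H^{3/2}\sqrt{SAK}+H\sqrt D)$ of Lancewicki et al. (2022). In particular, when logarithms are ignored, the leading tabular delay term of Zierahn et al. (2025) is smaller than ours.
2. Our policies keep one real number of memory during an episode. If Markov policies are required, we obtain $\tilde O(H^3\sqrt{nK}+H^2\sqrt D)$ (Remark A.2).

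### 1.1 Additional Related Work

Jin et al. (2022) proved the first $\sqrt{K+D}$ bound for delayed adversarial MDPs. Van der Hoeven et al. (2023) settled the tabular case with known transitions. Bounds that allow long delays to be skipped, as ours does, originate in multi-armed bandits (Thune et al., 2019; Zimmert & Seldin, 2020).

Without delays, the minimax tabular leading term was recently obtained by Li & Tsuchiya (2026) and Zhang (2026). Efficient $\sqrt K$ regret in adversarial linear MDPs is due to Liu et al. (2026) and Kulkarni et al. (2026). Levy et al. (2026) sharpened it to $\tilde O((n^{3/2}H^{11/4}+n^{7/4}H^{9/4})\sqrt K)$.

Several of our ingredients appear in earlier work:

- Kulkarni et al. (2026) use rejection sampling to turn trajectories of the current policy into trajectories of an earlier one.
- Levy et al. (2026) use exchangeability within a block to obtain nearly unbiased estimates. They implement optimism by random stopping, in the spirit of R-max (Brafman & Tennenholtz, 2002).
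- Luo et al. (2021) introduced bonuses that move errors from the comparator's state distribution to the learner's. Lancewicki et al. (2023) made these bonuses ordinary $Q$-functions.
- Zhang (2026) splits each block at random to decouple two estimates.
- Saving factors of $H$ through the law of total variance is standard (Azar et al., 2017). Schlisselberg et al. (2026) develop variance-aware PO for adversarial costs.

The new ingredients are the cancellation between the two learners and the soft-capped anchor update.

## 2 Preliminaries

An episodic adversarial MDP has a finite or countable state space, $A\ge2$ actions, horizon $H$, initial state $s_{\rm init}$ and unknown transitions $p_h(\cdot\mid s,a)$. An oblivious adversary fixes costs $c^k_h(s,a)\in[0,1]$ and integer delays $d^k\ge0$ for $k\in[K]$. We write $D=\sum_kd^k$.

In episode $k$ the learner follows a policy $\pi^k$, which may depend on the trajectory so far. The costs of the visited pairs are revealed at the end of episode $k+d^k$. Let $V^\pi(c)$ be the expected total cost of $\pi$ under $c$. The regret is

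$$R_K=\sum_{k=1}^KV^{\pi^k}(c^k)-\min_\pi\sum_{k=1}^KV^\pi(c^k).$$

The minimum is attained by a Markov policy $\pi^*$. For a Markov policy $\pi$, we write $Q_h^\pi(\cdot\,;c)$, $V_h^\pi(\cdot\,;c)$ and $q_h^\pi$ for its $Q$-function, value function and occupancy measure. We abbreviate $q^*=q^{\pi^*}$.

The learner knows features $\phi_h(s,a)\in\mathbb R^n$. A function of $(s,a)$ at step $h$ is *linear* if it equals $\phi_h(s,a)^\top\theta$ for some $\theta$.

**Assumption 2.1 (Linear MDP).** For all $k,h$ and all bounded $V$, the functions $c_h^k$ and $p_hV(s,a)=\sum_{s'}p_h(s'\mid s,a)V(s')$ are linear.

**Assumption 2.2 (Linear-$Q$).** For all $k,h$ and all Markov $\pi$, the function $Q_h^\pi(\cdot\,;c^k)$ is linear.

Tabular MDPs satisfy Assumption 2.1 with $n=SA$, and Assumption 2.1 implies Assumption 2.2. We need no bounds on the norms of features or parameters.

**Additional notations.** We write $x=(s,a)$, $L=\lceil10\ln(KA)\rceil$ and $\iota=\ln(2A/\delta)$. For a Markov policy $\rho$, the symbols $\langle\rho,f_h\rangle(s)$ and $\mathrm{Var}_\rho f_h(s)$ denote the mean and variance of $f_h(s,a)$ over $a\sim\rho_h(\cdot\mid s)$. The notation $O(\cdot)$ hides only universal constants, and $\tilde O(\cdot)$ also hides powers of $\log(KA/\delta)$.

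**Simplifying assumptions.** The number of episodes $K$ is known. Running time is measured in arithmetic operations.

## 3 ATPO for Tabular and Linear MDP

ATPO has an integer parameter $B\ge4L$ and a learning rate $0<\eta\le10^{-5}/(HB)$. It works in epochs of between $B$ and $3B$ episodes, each with a Markov anchor policy $\rho$. Every episode produces a *record*, which is either its trajectory or a blank. A record is used only after its costs arrive.

**Regression.** Let $\phi_h^j$ be the step-$h$ feature vector of record $j$, or zero if the record is blank. For a set $J$ of episodes, define

$$u_{J,h}(x)=\min\Big\{\|w\|_2^2:\ \sum_{j\in J}w_j\phi_h^j=\phi_h(x)\Big\},$$

with $\min\emptyset=\infty$. For targets $y^j\in[0,1]$, the minimizer gives the least-squares prediction $\sum_jw_jy^j$. If $u_{J,h}(x)\le1$, let $\mathsf{LS}_{J,h}[y](x)$ be this prediction clipped to $[-\frac12,\frac32]$. Otherwise let it be $0$. The estimated $Q$-function is

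$$\hat Q_{J,h}=H\cdot\mathsf{LS}_{J,h}[y],\qquad y^j=\frac1H\sum_{h'\ge h}c^j_{h'}(x^j_{h'}).$$

**The tilt.** Consider episode $k$ of an epoch that starts after episode $t$. Let $O_k=\{j>t: j+d^j<k\}$ be the episodes of this epoch whose costs have arrived. Set $\alpha=800\eta$, $\alpha_k=\alpha\big(2-\frac{k-t}{3B}\big)$ and

$$g_h^k=-\alpha_k|O_k|\big(\hat Q_{O_k,h}-\langle\rho,\hat Q_{O_k,h}\rangle\big).\tag{1}$$

The learner starts from $F_0=0$. At step $h$ it sets $\chi_h=\mathbb I\{|F_{h-1}|\le\frac14\}$ and draws $a_h=a$ with probability

$$\rho_h(a\mid s_h)\,\frac{1+F_{h-1}+\chi_hg_h^k(s_h,a)}{1+F_{h-1}}.\tag{2}$$

It then sets $F_h=F_{h-1}+\chi_hg_h^k(s_h,a_h)$. The factors in (2) telescope, so the trajectory has density $1+F_H$ with respect to the anchor. Rejection sampling therefore recovers exact samples from the anchor.

**The anchor update.** Let $I$ be the set of episodes of the epoch whose costs arrive by its end. Put $\zeta=\eta|I|$ and $\ell=\lfloor|I|/(2L)\rfloor$. Draw disjoint groups $J_1,\dots,J_{2L}\subseteq I$ of size $\ell$ uniformly at random. The first $L$ groups form the *pilot* sample $P$, and the others form the *main* sample $M$.

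The pilot determines a local bonus $b$ and a stopping probability $\kappa$:

$$v_h(x)=\frac1\ell+\max_{r\le L}u_{J_r,h}(x),\qquad b_h(x)=\min\{1,3Lv_h(x)\},\tag{3}$$

$$\beta_h(s)=\zeta^2\,\mathrm{Var}_\rho\hat Q_{P,h}(s)+\langle\rho,b_h\rangle(s),\qquad\kappa_h(s)=\min\{1,200\beta_h(s)\}.\tag{4}$$

The main sample estimates the probability of being stopped at a later step:

$$\hat N_h=\mathsf{LS}_{M,h}[y],\qquad y^j=1-\prod_{h'>h}\big(1-\kappa_{h'}(s^j_{h'})\big).\tag{5}$$

Each pair then receives the score

$$z_h=\psi\Big(\tfrac12\ln(1+\hat N_h)-\zeta\hat Q_{M,h}+b_h\Big),\qquad\psi(y)=-\frac1L\ln\big(e^{-Ly}+e^{-L/10}\big).\tag{6}$$

The function $\psi$ is a soft version of $\min\{y,\frac1{10}\}$. A stopping probability cannot exceed one, so it cannot pay for errors at states where it is already large. At such states the cap makes the errors negligible.

> **Algorithm 1: ATPO with parameters $B,\eta$**
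>
> **Initialization:** Let $\rho^1$ be uniform and $t_0=0$. Draw each $t_i$ independently and uniformly from $\{(2i-1)B+1,\dots,2iB\}$.
>
> **For** epoch $i=1,2,\dots$, with anchor $\rho=\rho^i$:
>
> 1. *Interaction.* In each episode $k\in(t_{i-1},t_i]$, play (2). Keep the trajectory as the record with probability $1/(2(1+F_H))$. Otherwise make the record blank.
> 2. Let $I=I_i=\{k\in(t_{i-1},t_i]:k+d^k\le t_i\}$. If $|I|<B/2$, set $\rho^{i+1}=\rho^i$ and go to the next epoch.
> 3. *Policy Evaluation.* Compute (3)–(6).
> 4. *Policy Improvement.* Set $\rho_h^{i+1}(a\mid s)\propto\rho_h^i(a\mid s)\,e^{z_h(s,a)}$.

**Tuning.** Start with $B=4L\lceil\sqrt{nK}\rceil$, and always use $\eta=10^{-5}/(HB)$. After episode $t$, compute

$$\Delta_t=\sum_k\min\Big\{1,\frac{\min\{d^k,t-k\}}B\Big\},$$

where the sum is over the episodes of the current run. This quantity is observable. If $\Delta_t>HB\iota$, restart Algorithm 1 with $B$ doubled.

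**Theorem 3.1.** *Under Assumption 2.1, ATPO with this tuning satisfies, with probability at least $1-\delta$,*

$$R_K=O\Bigg(H^2\sqrt{nK}\,\log^2\frac{KA}\delta+\min_{U\subseteq[K]}\bigg\{H|U|+H^{3/2}\sqrt{\iota\sum_{k\notin U}d^k}\bigg\}\Bigg).$$

*In particular, in tabular MDPs with unknown transitions, $R_K=\tilde O(H^2\sqrt{SAK}+H^{3/2}\sqrt D)$.*

Thus, up to logarithms, ATPO improves with unknown transitions on what DAPO guarantees with known transitions. All functions are evaluated only at visited states, and each evaluation solves polynomially many least-squares problems. The running time is therefore $\mathrm{poly}(n,A,H,K)$.

The delay term cannot be improved without letting it depend on the size of the model.

**Proposition 3.2.** *Suppose that an algorithm has expected regret at most $f(S,A,H,K)+C(A,H)\sqrt D$ on all tabular instances, where $f=o(K)$ for fixed $S,A,H$. Then $C(A,H)=\Omega(H^{3/2}\sqrt{\log A})$ for $H\ge2$.*

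*Proof sketch of Theorem 3.1.* We split the regret into three terms. $\mathrm{Lost}$ covers the episodes that are excluded from anchor updates. $\mathrm{Tilt}$ compares the played policies with the anchors. $\mathrm{Reg}$ compares the anchors with $\pi^*$.

The epoch boundaries are random, so feedback with delay $d$ crosses a boundary with probability $O(d/B)$. Hence $\mathrm{Lost}$ is about $HD/B$.

Let $W^k$ be the advantage function of the anchor under $c^k$, and let $(f,f')=\mathbb E_\rho\sum_hf_hf_h'$. Up to estimation error and freezing, the tilt changes the cost of episode $k$ by $-\alpha_k\sum_{j\in O_k}(W^j,W^k)$. Summing over an epoch completes a square and yields the gain $\frac\alpha2\|\sum_kW^k\|^2$. Each pair of episodes that is missing because of delay costs at most $2\alpha H^2=O(H/B)$, whatever the dimension.

For $\mathrm{Reg}$, we track the log-likelihood that the anchor assigns to the actions of $\pi^*$. Jensen's inequality shows that the scores (6) telescope along trajectories of $\pi^*$. What remains is the probability that the anchor's own trajectory is stopped. This contributes $400\eta\|\sum_kW^k\|^2+\tilde O(H^2n)$ per epoch.

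Since $\alpha=800\eta$, the squared norms cancel. The regret is therefore $\tilde O(H^2B+H^2nK/B+HD/B)$, and tuning $B$ gives the theorem. Appendix A contains the full proof. ∎

## 4 ATPO for Linear-$Q$

Under Assumption 2.2, the conditional mean of the target in (5) need not be linear. As in Lancewicki et al. (2023), assume a simulator that samples from $p_h(\cdot\mid s,a)$. Define $\hat N_h(x)$ as the average of that target over $\ell$ independent simulated continuations of $\rho$ from $x$. These are drawn on first use and then stored.

**Theorem 4.1.** *Under Assumption 2.2, this version of ATPO satisfies the bound of Theorem 3.1.*

*Proof.* For the analysis, regard the simulations for all $(h,x)$ as drawn at the end of the epoch. Appendix A uses more than Assumption 2.2 in one place only, namely inequality (12) for the error $\varepsilon_N$ of $\hat N_h(x)$. For the simulated average, Hoeffding's lemma gives

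$$\mathbb E[e^{\lambda\varepsilon_N}\mid\mathcal G]\le e^{\lambda^2/(8\ell)}\le e^{\lambda^2v_h(x)/4},$$

which is that inequality. ∎

As with the Linear-$Q$ version of DAPO, the recursion may make $(KAH)^{O(H)}$ simulator calls.

## 5 Future Work

Our bounds do not determine the optimal power of $H$ in linear MDPs when the delay term is allowed a factor of $\log n$. We also do not know whether Markov policies can attain Theorem 3.1. Finally, we have not removed the simulator under Assumption 2.2 alone.

## References

- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Brafman, R. and Tennenholtz, M. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- Carlen, E., Lieb, E. H., and Loss, M. An inequality of Hadamard type for permanents. Methods Appl. Anal. 13(1):1–18, 2006.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. JASA, 1963.
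- Jin, T., Lancewicki, T., Luo, H., Mansour, Y., and Rosenberg, A. Near-optimal regret for adversarial MDP with delayed bandit feedback. NeurIPS, 2022.
- Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
- Lancewicki, T., Rosenberg, A., and Mansour, Y. Learning adversarial Markov decision processes with delayed feedback. AAAI, 2022.
- Lancewicki, T., Rosenberg, A., and Sotnikov, D. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. ICML, 2023.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- Li, M. and Tsuchiya, T. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
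- Liu, H., Wei, C.-Y., and Zhou, H. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Luo, H., Wei, C.-Y., and Lee, C.-W. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
- Schlisselberg, O., Cohen, A., and Mansour, Y. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- Thune, T. S., Cesa-Bianchi, N., and Seldin, Y. Nonstochastic multiarmed bandits with unrestricted delays. NeurIPS, 2019.
- Van der Hoeven, D., Zierahn, L., Lancewicki, T., Rosenberg, A., and Cesa-Bianchi, N. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. COLT, 2023.
- Weinberger, M. and Ordentlich, E. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.
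- Zhang, M. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Zierahn, L., van der Hoeven, D., Lancewicki, T., Rosenberg, A., and Cesa-Bianchi, N. Journal version of van der Hoeven et al. (2023). JMLR 26(104):1–60, 2025.
- Zimmert, J. and Seldin, Y. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

# Appendix

## A Anchor-and-Tilt Policy Optimization for Adversarial Linear MDP with Unknown Transition

**Theorem A.1.** *Let $B\ge4L$, $0<\eta\le10^{-5}/(HB)$ and $\Delta=\sum_k\min\{1,d^k/B\}$. Run Algorithm 1 for at most $K$ episodes under Assumption 2.1. For any fixed Markov policy $\pi^*$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ the regret against $\pi^*$ is*

$$O\Big(\frac{H\iota}\eta+\frac{HnL^3K}{\eta B^2}+H\Delta\Big).$$

**Remark A.2 (Markov policies).** Take $\eta=10^{-5}/(H^2B)$. Then $|g_h^k|\le1/(8H)$, so $\chi\equiv1$ and the trajectory density is $1+\sum_hg_h^k$. This is also the density obtained by drawing $h$ uniformly and playing the Markov policy that replaces $\rho_h$ by $\rho_h(1+Hg_h^k)$. By Azuma's inequality, these draws add $O(H\sqrt{K\iota})$ to the regret. Choosing $B$ of order $L\sqrt{nK}+\sqrt D/H$ gives $\tilde O(H^3\sqrt{nK}+H^2\sqrt D)$.

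We assume $K\ge B$, since otherwise the regret is at most $HB$. Complete epochs have length strictly between $B$ and $3B$, so there are at most $K/B$ of them. An epoch is *active* if it is complete and $|I_i|\ge B/2$. The parameters satisfy

$$\alpha\le\alpha_k\le2\alpha\le\frac1{48HB},\qquad|g_h^k|\le\frac18,\qquad\zeta H\le10^{-4},\tag{7}$$

and $\ell\ge B/(8L)$ in active epochs. Let $\mathbb E_i$ denote expectation given all the cut points $t_1,t_2,\dots$ and the history before epoch $i$.

**Lemma A.3.** *Under $\mathbb E_i$, the records of epoch $i$ are i.i.d. Each is blank with probability $\frac12$ and otherwise is a trajectory of $\rho^i$.*

*Proof.* By (7), $|F_h|\le\frac38$. Since $\langle\rho,g_h^k\rangle=0$, formula (2) defines a distribution, and the keeping probability is at most one. Given the past, a trajectory $\tau$ has probability $(1+F_H(\tau))\Pr_\rho(\tau)$. It is therefore generated and kept with probability $\Pr_\rho(\tau)/2$, whatever the past. ∎

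### A.1 The good event

Fix an active epoch and drop its index. Let $W^k=Q^\rho(\cdot\,;c^k)-V^\rho(\cdot\,;c^k)$. For a set $J$ of episodes, let $c^J$ be their average cost. Let $Q^J,V^J,W^J$ be the $Q$-function, value function and advantage of $\rho$ under $c^J$.

For processes $f,f'$ along a trajectory, put $(f,f')=\mathbb E_\rho\sum_hf_hf_h'$ and $\|f\|^2=(f,f)$. Define

$$\Sigma^k=\sum_{j\in I,\,j<k}W^j,\qquad\Sigma=\sum_{j\in I}W^j,\qquad\xi^k=g^k+\alpha_k\Sigma^k.$$

Thus $\xi^k$ is the deviation of the tilt from its noiseless and undelayed version. Starting from $\bar N_{H+1}=0$, define

$$N_h=p_h\bar N_{h+1},\qquad\bar N_h=\kappa_h+(1-\kappa_h)\langle\rho,N_h\rangle,$$

$$Y_h=\tfrac12\ln(1+N_h)-\zeta Q_h^M,\qquad\bar Y_h=\tfrac12\ln(1+\bar N_h)-\zeta V_h^M.$$

Given the groups and the pilot records, $N_h(x)$ is the mean of the target in (5) conditional on $x_h=x$. It is linear by Assumption 2.1.

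Write $\mathrm{gap}(c)=V^\rho(c)-V^{\pi^*}(c)$. For each active epoch define

$$X^{\rm tilt}=\frac1{3BH^2}\sum_{k\in I}\Big((\xi^k,W^k)+8H\|\xi^k\|^2\Big),$$

$$X^{\rm split}=\zeta\big(\mathrm{gap}(c^I)-\mathrm{gap}(c^M)\big),\qquad X^{\rm stop}=\bar N_1(s_{\rm init}),$$

$$X^{\rm est}=\frac1{2H}\sum_h\mathbb E_{(s,a)\sim q_h^*}\Big[\big(\psi(Y_h)-z_h\big)(s,a)+\big(\ln\langle\rho,e^{z_h}\rangle-\psi(\bar Y_h)\big)(s)\Big].$$

For every $i\le K$, also define

$$X_i^{\rm lost}=\frac{o_i}{3B},\qquad o_i=\big|\{k:\ t_i-3B<k\le t_i<k+d^k\}\big|.$$

The *good event* is that each of these five sequences satisfies

$$\sum_iX_i\le\sum_i\ln\mathbb E_ie^{X_i}+\ln\frac5\delta.\tag{8}$$

The variables $X_i^{\rm lost}$ are independent, and for them $\mathbb E_i$ is read as the expectation over $t_i$.

**Lemma A.4 (The Good Event).** *The good event has probability at least $1-\delta$.*

*Proof.* For each sequence, $\prod_ie^{X_i}/\mathbb E_ie^{X_i}$ has expectation one. Apply Markov's inequality and a union bound. ∎

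We will repeatedly use that $\ln\mathbb Ee^X\le\mathbb EX+\mathbb EX^2$ when $|X|\le1$.

### A.2 Proof of the main theorem

*Proof of Theorem A.1.* With $i$ ranging over active epochs, the regret equals

$$\mathrm{Lost}+\underbrace{\sum_i\sum_{k\in I_i}\big(V^{\pi^k}(c^k)-V^{\rho^i}(c^k)\big)}_{\mathrm{Tilt}}+\underbrace{\sum_i\sum_{k\in I_i}\big(V^{\rho^i}(c^k)-V^{\pi^*}(c^k)\big)}_{\mathrm{Reg}},$$

where $\mathrm{Lost}$ is the regret in all other episodes. Let $\Gamma$ be the sum of $\|\Sigma\|^2$ over active epochs. Under the good event, Lemmas A.5, A.6 and A.7 give

$$\mathrm{Lost}\le O(H\Delta+HB\iota),$$

$$\mathrm{Tilt}\le-400\eta\Gamma+O\Big(H^2B\iota+\frac{H^2nK}B+H\Delta\Big),$$

$$\mathrm{Reg}\le400\eta\Gamma+O\Big(\frac{H\iota}\eta+\frac{HnL^3K}{\eta B^2}\Big).$$

Add these bounds and use $HB\le1/\eta$. ∎

*Proof of Theorem 3.1.* The restart times depend only on the delays, so they are deterministic. Index the runs by $r=0,\dots,R$, with parameters $B_r=2^rB_0$.

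Suppose that run $r$ ends at episode $t$. Replacing its delays by $\min\{d^k,t-k\}$ does not change any policy played in the run. Hence Theorem A.1 applies to it with $\Delta=\Delta_t$.

In one episode, at most $B_r$ summands of $\Delta_t$ increase, each by at most $1/B_r$. Therefore $\Delta_t\le HB_r\iota+1$. Giving run $r$ the failure probability $\delta\,2^{r-R-1}$, we obtain

$$R_K\le\sum_{r=0}^RO\Big(H^2B_r(\iota+R-r)+\frac{H^2nL^3K}{B_r}\Big)=O\big(H^2B_R\,\iota+H^2L^2\sqrt{nK}\big).$$

If $R=0$, this proves the theorem. Otherwise the restart rule fired for $B=B_R/2$. For every $U\subseteq[K]$, this implies $HB\iota<|U|+B^{-1}\sum_{k\notin U}d^k$. Solving this quadratic inequality gives

$$H^2B\iota\le H|U|+H^{3/2}\sqrt{\iota\sum_{k\notin U}d^k}.\qquad∎$$

### A.3 Bound on Lost

**Lemma A.5.** *Under the good event, $\mathrm{Lost}\le O(H\Delta+HB\iota)$.*

*Proof.* A complete epoch has at most $o_i$ episodes outside $I_i$. If it is inactive, these make up more than half of it. An incomplete epoch has fewer than $3B$ episodes. Hence $\mathrm{Lost}\le H(3B+2\sum_io_i)$.

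Episode $k$ is counted in $o_i$ only if $k\le t_i<k+\min\{d^k,3B\}$. Each integer is a cut point with probability at most $1/B$. Thus $\sum_i\mathbb Eo_i\le3\Delta$. Since $X_i^{\rm lost}\in[0,1]$, inequality (8) gives $\sum_io_i\le6\Delta+3B\ln(5/\delta)$. ∎

### A.4 Bound on Tilt

**Lemma A.6.** *Under the good event, $\mathrm{Tilt}\le-400\eta\Gamma+O(H^2B\iota+H^2nK/B+H\Delta)$.*

*Proof.* **One episode.** Fix $k\in I$. The density of the played trajectory is $1+\sum_h\chi_hg_h^k$. Under $\rho$, the term $\chi_hg_h^k$ has mean zero given the trajectory up to $s_h$. It is therefore uncorrelated with the earlier costs and with $V_h^\rho(s_h;c^k)$. Consequently,

$$V^{\pi^k}(c^k)-V^\rho(c^k)=(\chi g^k,W^k)=-\alpha_k(\Sigma^k,W^k)+(\xi^k,W^k)-\big((1-\chi)g^k,W^k\big).$$

The process $\chi$ is nonincreasing. Let $\omega=\Pr_\rho(\chi_H=0)$. Under $\rho$, the partial sums of $g^k$ form a martingale, so Kolmogorov's maximal inequality gives

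$$\omega\le16\|g^k\|^2\le32\alpha_k^2\|\Sigma^k\|^2+32\|\xi^k\|^2.$$

By Lemma C.1, $\|(1-\chi)W^j\|\le H\sqrt\omega$ for every $j$. With (7), this gives $\|(1-\chi)g^k\|\le\sqrt\omega/16+\|\xi^k\|$. By Cauchy–Schwarz,

$$\big|\big((1-\chi)g^k,W^k\big)\big|\le H\sqrt\omega\Big(\frac{\sqrt\omega}{16}+\|\xi^k\|\Big)\le H\Big(\frac\omega8+4\|\xi^k\|^2\Big)\le\frac\alpha{6B}\|\Sigma^k\|^2+8H\|\xi^k\|^2.$$

The last step uses $4H\alpha_k^2\le16H\alpha^2\le\alpha/(6B)$.

**One epoch.** We have $2(\Sigma^k,W^k)=\|\Sigma^k+W^k\|^2-\|\Sigma^k\|^2-\|W^k\|^2$. The rate $\alpha_k$ drops by at least $\alpha/(3B)$ between consecutive members of $I$, and $\|W^k\|\le H$. Summation by parts gives

$$\sum_{k\in I}\alpha_k(\Sigma^k,W^k)\ge\frac\alpha2\|\Sigma\|^2+\frac\alpha{6B}\sum_{k\in I}\|\Sigma^k\|^2-H.$$

The terms $\|\Sigma^k\|^2$ cancel, and we obtain

$$\sum_{k\in I}\big(V^{\pi^k}(c^k)-V^\rho(c^k)\big)\le-400\eta\|\Sigma\|^2+H+3BH^2X^{\rm tilt}.\tag{9}$$

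**The deviation.** By (7), $|\xi_h^k|\le\frac14$, so $\|\xi^k\|^2\le H/16$. Each summand in $X^{\rm tilt}$ therefore has absolute value at most $H^2$ and square at most $10H^3\|\xi^k\|^2$. Hence $|X^{\rm tilt}|\le1$, and Cauchy–Schwarz over the at most $3B$ summands gives

$$3BH^2\ln\mathbb E_ie^{X^{\rm tilt}}\le\sum_{k\in I}\mathbb E_i\Big[(\xi^k,W^k)+18H\|\xi^k\|^2\Big].\tag{10}$$

Write $\xi^k=\xi^k_{\rm est}+\xi^k_{\rm del}$, where

$$\xi^k_{\rm est}=g^k+\alpha_k\sum_{j\in O_k}W^j,\qquad\xi^k_{\rm del}=\alpha_k\sum_{j\in I:\ j<k\le j+d^j}W^j.$$

If the second sum has $\sigma_k$ terms, then $\|\xi^k_{\rm del}\|\le\sigma_k/(48B)\le1$.

The function $\xi^k_{\rm est}$ is $-\alpha_k|O_k|$ times the error $\hat Q_{O_k}-Q^{O_k}$, centered under $\rho$. Centering does not increase the norm and does not change the inner product with $W^k$. Lemmas A.3 and C.3, together with $\alpha_kH\le1/(48B)$ and $|W_h^k|\le H$, give

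$$\big|\mathbb E_i(\xi^k_{\rm est},W^k)\big|\le\frac{|O_k|}{48B}\cdot\frac{4H^2n}{|O_k|+1}\le\frac{H^2n}B,$$

$$\mathbb E_i\|\xi^k_{\rm est}\|^2\le\Big(\frac{|O_k|}{48B}\Big)^2\frac{4Hn}{|O_k|+1}\le\frac{Hn}B.$$

So the right side of (10) is $O\big(H^2n+\frac HB\sum_{k\in I}\sigma_k\big)$. Moreover, $\sum_{k\in I}\sigma_k\le\sum_{j\in I}d^j$. For $j\in I$ we have $d^j<3B$, and hence $d^j/B\le3\min\{1,d^j/B\}$. Summing (9) over epochs and applying (8) completes the proof. ∎

### A.5 Bound on Reg

**Lemma A.7.** *Under the good event, $\mathrm{Reg}\le400\eta\Gamma+O\big(H\iota/\eta+HnL^3K/(\eta B^2)\big)$.*

*Proof.* Let $\Phi_i=\sum_h\mathbb E_{(s,a)\sim q_h^*}\ln\rho_h^i(a\mid s)$. Then $\Phi_1=-H\ln A$ and $\Phi_i\le0$, and $\Phi$ changes only in active epochs. In such an epoch, the update rule gives

$$\Phi_{i+1}-\Phi_i=\sum_h\mathbb E_{q_h^*}\big[\psi(Y_h(s,a))-\psi(\bar Y_h(s))\big]-2HX^{\rm est}.$$

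By concavity of the logarithm, $Y_h\ge p_h\bar Y_{h+1}-\zeta c_h^M$. The costs are nonnegative, and $\psi$ is increasing, concave and 1-Lipschitz (Lemma C.4). Therefore

$$\psi(Y_h)\ge p_h\psi(\bar Y_{h+1})-\zeta c_h^M.$$

The sum over $h$ now telescopes, and is at least $\psi(0)-\psi(\bar Y_1(s_{\rm init}))-\zeta V^{\pi^*}(c^M)$. Lemma C.4 also gives $\psi(0)\ge-1/K$ and

$$\psi(\bar Y_1(s_{\rm init}))\le\bar Y_1(s_{\rm init})\le\tfrac12X^{\rm stop}-\zeta V^\rho(c^M).$$

Rearranging,

$$\zeta\,\mathrm{gap}(c^I)\le\Phi_{i+1}-\Phi_i+X^{\rm split}+\tfrac12X^{\rm stop}+2HX^{\rm est}+\frac1K.\tag{11}$$

The left side sums to $\eta\,\mathrm{Reg}$.

The set $M$ is a uniform subset of $I$, and $\mathrm{gap}(c^k)\in[-H,H]$. Hoeffding's lemma remains valid for sampling without replacement (Hoeffding, 1963), so

$$\ln\mathbb E_ie^{X^{\rm split}}\le\frac{\zeta^2H^2}{2|M|}\le\frac8B.$$

Since $X^{\rm stop}\in[0,1]$, we have $\frac12\ln\mathbb E_ie^{X^{\rm stop}}\le\mathbb E_iX^{\rm stop}$. Now sum (11), apply (8), and use Lemmas A.9 and A.10 below. ∎

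**Lemma A.8.** *Fix an active epoch and a pair $(h,s)$. With probability at least $1-1/K$ under $\mathbb E_i$, every $x=(s,a)$ satisfies*

$$u_{M,h}(x)\le v_h(x)\qquad\text{and}\qquad\max_{J\in\{I,M\}}\zeta^2\big(\hat Q_{P,h}(x)-Q_h^J(x)\big)^2\le b_h(x).$$

We call $(h,s)$ *typical* when these inequalities hold.

*Proof.* Fix $x$ and omit $h,x$ from the notation. Given the groups, the values $u_{J_r}$ are i.i.d., and $u_M\le u_{J_r}$ for $r>L$. If $u_M>v$, then $u_{J_{L+r}}>u_{J_r}$ for all $r\le L$. These $L$ events are independent, and each has probability at most $\frac12$. So the first inequality fails with probability at most $2^{-L}$.

By Lemma C.2, except with probability $2e^{-L}$, either $u_P>1$ or $|\hat Q_P-Q^P|\le H\sqrt{Lu_P}$. By Hoeffding's inequality for sampling without replacement, except with probability $4e^{-2L}$, both $Q^P$ and $Q^M$ are within $H/\sqrt\ell$ of $Q^I$.

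If $b=1$, the second inequality follows from (7). If $b<1$, then $u_P\le v<1$ and $1/\ell\le v$. Outside the exceptional events, $|\hat Q_P-Q^J|\le3H\sqrt{Lv}$ for both choices of $J$, which suffices by (7).

A union bound over actions gives failure probability at most $7A2^{-L}\le1/K$. ∎

**Lemma A.9.** *In every active epoch, $\mathbb E_iX^{\rm stop}\le400\eta^2\|\Sigma\|^2+O(HnL^3/B)$.*

*Proof.* We have $X^{\rm stop}\le\sum_h\mathbb E_{s\sim q_h^\rho}\kappa_h(s)$. If $(h,s)$ is typical, then

$$\kappa_h(s)\le400\zeta^2\,\mathrm{Var}_\rho Q_h^I(s)+600\langle\rho,b_h\rangle(s).$$

Otherwise $\kappa_h(s)\le1$, and this case contributes at most $H/K$ in expectation. Next,

$$\zeta^2\sum_h\mathbb E_{q_h^\rho}\mathrm{Var}_\rho Q_h^I=\zeta^2\|W^I\|^2=\eta^2\|\Sigma\|^2.$$

Finally, $b_h\le3L\big(1/\ell+\sum_{r\le L}\min\{1,u_{J_r,h}\}\big)$. By Lemma C.3,

$$\mathbb E_i\,\mathbb E_{q_h^\rho}b_h\le\frac{15nL^2}\ell\le\frac{120nL^3}B.\qquad∎$$

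**Lemma A.10.** *In every active epoch, $\mathbb E_ie^{X^{\rm est}}\le1+O(1/K)$.*

*Proof.* By convexity of the exponential, it suffices to show for each fixed $(h,s,a)$ that

$$\mathbb E_i\,e^{\psi(Y_h(s,a))-z_h(s,a)}\le1+O(1/K),\qquad\mathbb E_i\Big[\langle\rho,e^{z_h}\rangle(s)\,e^{-\psi(\bar Y_h(s))}\Big]\le1+O(1/K).$$

We omit $h$ and $s$. The values $z$, $\psi(Y)$ and $\psi(\bar Y)$ lie in $[-\frac12,\frac1{10}]$, so the atypical event contributes $O(1/K)$ to each expectation.

Let $\mathcal G$ add the following to the conditioning of $\mathbb E_i$: the groups, the pilot records, and the unordered multiset of step-$h$ pairs of the records in $M$, blanks included. It determines $v,b,\kappa,N,Y,\bar Y$ and whether $(h,s)$ is typical. We condition on $\mathcal G$, assume typicality, and write $\mathbb E$ for the conditional expectation. Let $\Upsilon(t)=e^{\psi(\ln t)}$, which is increasing and concave by Lemma C.4.

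**Actions with $b<1$.** Here $u_M\le v<1$ and $b=3Lv$. Let $\varepsilon_Q$ and $\varepsilon_N$ be the errors, before clipping, of the estimates of $Q^M/H$ and $N$. Lemma C.2 gives

$$\mathbb Ee^{\lambda\varepsilon_Q}\le e^{\lambda^2v/4},\qquad\mathbb Ee^{\lambda\varepsilon_N}\le e^{\lambda^2v/4}\qquad\text{for all }\lambda\in\mathbb R.\tag{12}$$

By the argument at the end of the proof of Lemma C.2, the clipped errors have bias at most $v/4$ and second moment at most $v/2$.

Put $\varepsilon=\frac12\ln(1+\hat N)-\zeta\hat Q_M-Y$, so that $z=\psi(Y+\varepsilon+b)$. On $[-\frac12,\infty)$, the first two derivatives of $\frac12\ln(1+t)$ are bounded in absolute value by $1$ and $2$. Together with (7), this gives $|\varepsilon|\le|\varepsilon_Q|+|\varepsilon_N|$ and $|\mathbb E\varepsilon|\le v$. By convexity,

$$\mathbb E\cosh(\lambda\varepsilon)\le\tfrac12\mathbb E\cosh(2\lambda\varepsilon_Q)+\tfrac12\mathbb E\cosh(2\lambda\varepsilon_N)\le e^{\lambda^2v}.$$

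Using $e^t\le1+t+2(\cosh t-1)$, we get for $|\lambda|\ge1$

$$\mathbb Ee^{\lambda\varepsilon}\le1+|\lambda|v+2\big(e^{\lambda^2v}-1\big)\le e^{3\lambda^2v}.$$

Taking $\lambda=-L$ yields

$$\mathbb Ee^{-Lz}=e^{-L(Y+b)}\,\mathbb Ee^{-L\varepsilon}+e^{-L/10}\le e^{-L\psi(Y)}.$$

By Jensen's inequality, $\mathbb Ee^{\psi(Y)-z}\le1$. Taking $\lambda=1$ and using the concavity of $\Upsilon$ yields $\mathbb Ee^z\le\Upsilon(e^{Y+2b})$.

**Actions with $b=1$.** Both $Y+2b$ and the argument of $\psi$ in (6) exceed $\frac15$. Hence $z$ and $\psi(Y+2b)$ both lie in $[\frac1{10}-\frac1K,\frac1{10}]$. The two conclusions of the previous case therefore hold up to a factor $e^{1/K}$.

This proves the first required inequality. By concavity of $\Upsilon$, it also gives

$$\mathbb E\langle\rho,e^z\rangle\le e^{1/K}\,\Upsilon\big(\langle\rho,e^{Y+2b}\rangle\big).\tag{13}$$

**The normalizer.** Suppose first that $\bar N>\frac12$. Then $\bar Y\ge\frac12\ln\frac32-10^{-4}>\frac15$. Thus $z\le\frac1{10}\le\psi(\bar Y)+1/K$ for every action, and the second required inequality follows.

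Now suppose that $\bar N\le\frac12$, and put $\nu=\langle\rho,N\rangle$. Then $\kappa,\nu\le\frac12$, so $\kappa=200\beta$ and

$$\bar N=\nu+\kappa(1-\nu)\ge\nu+100\beta.$$

We have $e^{4b}\le1+54b$ and $e^{-2\zeta W^M}\le\min\{1.001,\ 1-2\zeta W^M+4\zeta^2(W^M)^2\}$. Since $\langle\rho,W^M\rangle=0$,

$$\big\langle\rho,e^{-2\zeta W^M+4b}\big\rangle\le1+4\zeta^2\,\mathrm{Var}_\rho Q^M+55\langle\rho,b\rangle\le1+63\beta.$$

The last step uses typicality, which gives $\zeta^2\,\mathrm{Var}_\rho Q^M\le2\beta$. By Cauchy–Schwarz,

$$\langle\rho,e^{Y+2b}\rangle^2\le e^{-2\zeta V^M}(1+\nu)(1+63\beta)\le e^{-2\zeta V^M}(1+\nu+100\beta)\le e^{2\bar Y}.$$

Substituting in (13) gives $\mathbb E\langle\rho,e^z\rangle\le e^{1/K+\psi(\bar Y)}$, as required. ∎

## B Lower Bound on the Delay Term

*Proof of Proposition 3.2.* We use the standard block construction for delays (Weinberger & Ordentlich, 2002). Let $h_0=\lfloor H/2\rfloor$ and $m=\lfloor h_0\log_2A\rfloor$. The state stores the actions taken in the first $h_0$ steps and then stays fixed. Label the $A^{h_0}$ final states by strings in $\{0,1\}^m$, using every string at least once.

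Take $m$ blocks of $d$ episodes, and let every delay equal $d$. Draw $m$ independent fair bits. In block $r$, each step $h>h_0$ costs $1$ if bit $r$ of the state's label differs from the $r$-th random bit. All other costs are zero.

Some policy has zero total cost. The learner receives no information about bit $r$ before block $r$ ends, so its expected cost is at least $HK/4$. Since $D=dK=K^2/m$, some choice of the bits forces

$$\frac{HK}4\le f(S,A,H,K)+C(A,H)\frac K{\sqrt m}.$$

Letting $d\to\infty$ gives $C(A,H)\ge H\sqrt m/4$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Total variance).** *Let $W$ be the advantage function of a Markov policy $\rho$ for a cost in $[0,1]$. Let $\chi_h\in\{0,1\}$ be nonincreasing in $h$ and determined by the trajectory up to $s_h$. Then $\|(1-\chi)W\|^2\le H^2\Pr_\rho(\chi_H=0)$. In particular, $\|W\|\le H$.*

*Proof.* Condition on the trajectory up to $s_h$, where $h$ is the first step with $\chi_h=0$. Reveal the remaining actions and states one at a time. The variables $W_{h'}$ with $h'\ge h$ are among the increments of the Doob martingale of the cost-to-go. Their second moments sum to at most its variance, which is at most $H^2$. ∎

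In the next two lemmas, fix a step $h$ and a set $J$ of $m$ records distributed as in Lemma A.3. Each target $y^j\in[0,1]$ is a fixed function of record $j$, and this function may depend on $j$. Assume that $\mathbb E[y^j\mid x_h^j=x]=f^j(x)$, where $f^j$ is linear with values in $[0,1]$. Let $\bar f$ be the average of the $f^j$.

**Lemma C.2 (Regression with changing targets).** *Fix $x$ and condition on the unordered multiset of step-$h$ pairs, blanks included. Suppose that $u=u_{J,h}(x)<\infty$, and let $\varepsilon=\sum_jw_jy^j-\bar f(x)$. Then*

$$\mathbb Ee^{\lambda\varepsilon}\le e^{\lambda^2u/4}\quad\text{for all }\lambda,\qquad\Pr\big(|\varepsilon|>\sqrt{Lu}\big)\le2e^{-L}.$$

*After clipping, the error $\varepsilon'$ satisfies $|\varepsilon'|\le|\varepsilon|$, $|\mathbb E\varepsilon'|\le u/4$ and $\mathbb E\varepsilon'^2\le u/2$.*

*Proof.* List the multiset as $x_1,\dots,x_m$. The records are i.i.d., so we may assign $x_r$ to episode $\sigma(r)$, where $\sigma$ is a uniform bijection onto $J$. The minimum-norm weight $w_r$ of $x_r$ does not depend on $\sigma$, and it is zero for blanks. By linearity, $\bar f(x)=\sum_rw_r\bar f(x_r)$.

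Given $\sigma$, the targets are independent. Hence $\mathbb Ee^{\lambda\varepsilon}=\mathbb E_\sigma\prod_rG_r(\sigma(r))$, where

$$G_r(j)=\mathbb E\big[e^{\lambda w_r(y^j-\bar f(x_r))}\mid x_h^j=x_r\big],$$

and $G_r\equiv1$ for blanks. The permanent inequality of Carlen et al. (2006) states that, for any nonnegative functions $G_r$,

$$\mathbb E_\sigma\prod_rG_r(\sigma(r))\le\prod_r\Big(\frac1m\sum_jG_r(j)^2\Big)^{1/2}.$$

For a uniformly chosen $j$, the target given $x_h^j=x_r$ lies in $[0,1]$ and has mean $\bar f(x_r)$. Jensen's inequality and Hoeffding's lemma give $\frac1m\sum_jG_r(j)^2\le e^{\lambda^2w_r^2/2}$. Since $\sum_rw_r^2=u$, the first claim follows.

The first claim implies the tail bound, as well as $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2\le u/2$. Because $\bar f(x)\in[0,1]$, clipping moves the prediction toward $\bar f(x)$ by at most $(|\varepsilon|-\frac12)_+\le\varepsilon^2/2$. This gives the remaining claims. ∎

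**Lemma C.3 (Leave-one-out).** *We have*

$$\mathbb E_{x\sim q_h^\rho}\,\mathbb E\min\{1,u_{J,h}(x)\}\le\frac{4n}{m+1}.$$

*The same bound holds for the $q_h^\rho$-averages of the absolute bias and of the mean squared error of $\mathsf{LS}_{J,h}[y](x)$ as an estimate of $\bar f(x)$.*

*Proof.* Add one independent record. Let $Z$ be the matrix whose columns are the $m+1$ feature vectors $\phi^j$. Let $\Pi$ be the orthogonal projection onto its row space, so that $Z=Z\Pi$ and $\operatorname{tr}\Pi\le n$. For each $j$,

$$(1-\Pi_{jj})\phi^j=\sum_{r\ne j}\Pi_{rj}\phi^r,\qquad\sum_{r\ne j}\Pi_{rj}^2=\Pi_{jj}(1-\Pi_{jj}).$$

Let $u_j$ be the value of $u$ for $\phi^j$ relative to the other columns. If $\Pi_{jj}<1$, then $u_j\le\Pi_{jj}/(1-\Pi_{jj})$. In all cases, therefore, $\min\{1,u_j\}\le2\Pi_{jj}$. By symmetry, this quantity has expectation at most $2n/(m+1)$ for the added record. With probability $\frac12$ that record is not blank, and its pair then has law $q_h^\rho$. This proves the first claim.

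Given the multiset, both the absolute bias and the mean squared error are at most $\min\{1,u_{J,h}(x)\}$. For $u_{J,h}(x)\le1$ this is Lemma C.2. Otherwise the estimate is $0$ and $\bar f(x)\in[0,1]$. ∎

**Lemma C.4 (The soft cap).** *The function $\psi$ is increasing, concave and 1-Lipschitz, and $\psi(y)\le\min\{y,\frac1{10}\}$. If $|y-\frac1{10}|\ge\frac1{10}$, then $\psi(y)\ge\min\{y,\frac1{10}\}-1/K$. The function $\Upsilon(t)=e^{\psi(\ln t)}$ is increasing and concave on $(0,\infty)$.*

*Proof.* We have

$$\psi(y)=\min\{y,\tfrac1{10}\}-\frac1L\ln\big(1+e^{-L|y-1/10|}\big),$$

and $e^{-L/10}\le1/K$. The derivatives $\psi'(y)=(1+e^{L(y-1/10)})^{-1}$ and $\Upsilon'(t)=(1+e^{-L/10}t^L)^{-1-1/L}$ are decreasing and take values in $(0,1)$. ∎
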